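# Slice Imbalance: The Exact Cost of Log-Linear Reweighting under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandoline estimates a model's performance under distribution shift by fitting log-linear importance weights to a few binary slices of the data. Its analysis assumes that the shift is itself log-linear, so that the fitted weights inherit any bound on the true ones. We ask how heavy the fitted weights can be without that assumption. The answer is governed by one combinatorial number, the *imbalance* $\kappa$ of the slice design. We prove that the fitted weights $w_*$ and the true weights $w$ satisfy $\|w_*\|_q\le\|w\|_p$ whenever $1-1/q=(1-1/p)/\kappa$. For bounded $w$ the exponent is optimal for every design, and we find the exact worst-case moment. The worst-case convergence rate of the estimator is then $\Theta(n^{-1/\kappa})$, even when no true weight exceeds $1.01$ and the estimator has no asymptotic bias. For classical raking of an $I\times J$ table the rate is $n^{-1/\min(I,J)}$. For $k$ binary slices $\kappa=k^{k/2}2^{\pm O(k)}$, and three slices already allow unbounded weight variance. A small change to the objective restores the rate $n^{-1/2}$.

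## 1 Introduction

Importance weighting is only as reliable as its weights are light (Cortes et al., 2010). Mandoline (Chen et al., 2021) seeks light weights by replacing the raw input with $k$ user-written binary slices and fitting a log-linear density ratio to them. For noiseless slices, the variance term in its error bound has order $\hat M/\sqrt n$. Here $\hat M$ is the largest fitted weight, which converges to the largest true weight $M$.

That convergence relies on a graphical model in which each slice interacts with at most one other. Practical slices need not obey such a model, and the estimator is used regardless. This raises a question: *if the true weights on the slices are light, must the fitted weights be light too?*

There are reasons to expect so. Reweighting by the cells of a partition never increases an $L^p$ norm of the weights, by Jensen's inequality. A log-linear fit never increases their entropy $\mathbb E[w\log w]$. We show that overlapping slices fall between these two cases, at a point that can be computed from the design.

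The key observation is that the fitted distribution differs from the target along *circuits*, the minimal affine dependencies among slice patterns. Log-weights must cancel around each circuit. Small weights on common patterns can therefore force a huge weight on a rare one. The imbalance $\kappa$ measures the strength of this effect, and we use it to prove three results.

1. **Moments (Theorem 1).** Log-linear fitting is a contraction from $L^p$ to $L^q$ when the conjugate exponent is multiplied by $\kappa$. For bounded true weights, both the exponent and our moment bound are sharp for every design.
2. **Rates (Theorem 2).** The worst-case error from $n$ labeled examples is $\Theta(n^{-1/\kappa})$.
3. **Designs (Theorem 3).** Two crossed partitions have $\kappa=\min(I,J)$. For $k$ binary slices, $\kappa$ grows faster than exponentially and is at least $62$ when $k=8$.

The same weights are known as raking and entropy balancing, so the results apply to those methods too. To our knowledge, neither the moment inequality nor the worst-case rate was known, even for two-way tables.

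## 2 Background

We recall the estimator (Section 2.1) and then state the problem (Section 2.2). Appendix C discusses earlier work.

**Notation.** $\mathcal A$ is the finite set of possible slice patterns, or *cells*, and $m=|\mathcal A|$. The pattern $g$ has law $P$ on the source and $Q=wP$ on the target. We write $\|u\|_p=(\mathbb E_P|u|^p)^{1/p}$ for functions and $|c|_1=\sum_a|c_a|$ for signed measures.

### 2.1 Log-Linear Reweighting

A *design* is a vector of potentials $\phi:\mathcal A\to\mathbb R^d$. In Mandoline these are the slices $g_i$ and the products $g_ig_j$ along a matching. We merge cells with equal potentials, so $\phi$ is injective. Let $V\subseteq\mathbb R^{\mathcal A}$ be the span of the constant function and the coordinates of $\phi$. Let $V^\perp$ be the space of signed measures that annihilate $V$.

Mandoline maximizes the LL-KLIEP objective $\mathbb E_Q[\delta^\top\phi]-\log\mathbb E_P[e^{\delta^\top\phi}]$ (Tsuboi et al., 2009). We use the standard dual form, which also covers the case where $\delta$ escapes to infinity (Csiszár, 1975):

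$$
w_*=\arg\min\big\{\mathbb E_P\Phi(u):\ u\ge0,\ uP-Q\in V^\perp\big\},\qquad \Phi(u)=u\log u-u+1. \tag{1}
$$

Thus $w_*$ matches the target means of the potentials and is as close to $1$ as possible in entropy. If $\log w\in V$, then $w_*=w$.

### 2.2 Problem Formulation

We observe $n$ i.i.d. source pairs $(g^{(i)},\ell_i)$, where $\ell_i\in[0,1]$ is the model's score, and an independent i.i.d. sample of $n_t$ target patterns. We grant that the slices are noiseless and capture the whole shift, so $\bar\ell(g)=\mathbb E[\ell\mid g]$ is the same in both populations. The target performance and the population value of the estimator are

$$
\mathcal L_t=\mathbb E_P[w\bar\ell\,],\qquad \mathcal L_*=\mathbb E_P[w_*\bar\ell\,].
$$

They agree if either $\log w\in V$ or $\bar\ell\in V$ (Zhao and Percival, 2017).

Let $\hat w$ solve (1) for the empirical laws $P_n$ and $Q_n$, and set

$$
\hat{\mathcal L}=\frac1n\sum_{i=1}^n\hat w(g^{(i)})\,\ell_i .
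$$

If the empirical problem is infeasible, we first discard the target examples whose pattern is absent from the source sample. If none remain, we set $\hat w=1$. Our lower bounds do not depend on this convention. Algorithm 1 of Chen et al. fits and evaluates on separate parts of the source sample. Appendix B.3 shows that this has a worse worst case.

**Example.** Take three slices with singleton potentials. Let $Q$ be uniform on $100,010,001$. Let $P$ give these patterns mass $1/6$ each, give $111$ mass $\varepsilon$, and give $000$ the rest. Every true weight is $0$ or $2$.

Any distribution with the target's slice means puts mass $\xi$ on $111$, mass $2\xi$ on $000$, and mass $1/3-\xi$ on each remaining pattern of the source. Log-linearity requires

$$
w_*(111)\,w_*(000)^2=w_*(100)\,w_*(010)\,w_*(001),
$$

which gives $\xi\sim(\varepsilon/2)^{1/3}$. At $\varepsilon=10^{-6}$, the pattern $111$ receives a weight of about $7{,}750$, although it never occurs in the target. The second moment of the weights grows like $\varepsilon^{-1/3}$.

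## 3 The Circuit Framework

We define the imbalance of a design (Section 3.1) and then connect it to the fitted weights (Section 3.2).

### 3.1 Measuring Imbalance

A *circuit* is a nonzero $c\in V^\perp$ whose support is minimal under inclusion. Since $V$ contains the constants, the positive and negative parts $c^+$ and $c^-$ each have mass $|c|_1/2$. The *imbalance* of the design is

$$
\kappa=\max_{c\text{ a circuit}}\ \max_{a:\,c_a\ne0}\ \frac{|c|_1}{2|c_a|}.
$$

Equivalently, each cell of a circuit carries at least a $1/\kappa$ share of its side. This is an $\ell_1$ version of the circuit imbalance used in linear programming (Ekbatani et al., 2021). The circuit in the example has coefficients $(1,2,-1,-1,-1)$, so that design has $\kappa\ge3$.

If $V^\perp=\{0\}$, the design is saturated and $w_*=w$. We exclude this case. Since $\phi$ is injective, every circuit has at least three cells, and hence $\kappa\ge2$.

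### 3.2 Weights Along Circuits

We say that $c$ *conforms* to $U$ if $c_aU_a>0$ whenever $c_a\neq0$. We use one classical fact throughout.

**Conformal decomposition** (Rockafellar, 1969; Ekbatani et al., 2021, Lemma 2.1). Every $U\in V^\perp$ is a finite sum of circuits that conform to $U$.

**Proposition 1.** *If a circuit $c$ conforms to $(w_*-w)P$, then $w_*>0$ on its support and $\sum_ac_a\log w_*(a)=0$.*

So the misfit $(w_*-w)P$ splits into circuits, and on each of them the fitted weights have the same geometric mean on the two sides.

## 4 Theoretical Analysis

We first determine which moments survive the fit. All proofs are in Appendix B.

**Theorem 1.** *Let $1<p\le\infty$, and define $q$ by $1-\frac1q=\frac1\kappa\big(1-\frac1p\big)$.*

*(a) For all $P$ and $Q=wP$, with $N=\|w\|_p$,*
$$
\mathbb E_P[w_*^q]\le N^q\Big[1-q\Big(1-\frac2\kappa\Big)\Big(1-\frac1N\Big)\Big].
$$
*In particular, $\|w_*\|_q\le\|w\|_p$.*

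*(b) For every design and every $M>1$,*
$$
\sup_{P,\,Q:\ w\le M}\ \mathbb E_P\big[w_*^{\kappa/(\kappa-1)}\big]=M^{1/(\kappa-1)}\Big(1+\frac{M-1}{\kappa-1}\Big),
$$
*and the supremum of every higher moment is infinite.*

*(c) Let $p<\infty$. Suppose the potentials of some cell lie outside the affine hull of those of a circuit attaining $\kappa$. Then $\sup\{\|w_*\|_{\tilde q}:\|w\|_p\le M\}=\infty$ for all $\tilde q>q$ and $M>1$.*

The bounds involve neither the number of cells nor the smallest cell probability. By (b), bounded true weights guarantee bounded fitted variance exactly when $\kappa=2$. The moment that survives also determines the rate of convergence.

**Theorem 2.** *Fix a design and $M>1$.*

*(a) Whenever $w\le M$,*
$$
\mathbb E|\hat{\mathcal L}-\mathcal L_*|\le 11\kappa M\Big(\frac mn\Big)^{1/\kappa}+3\kappa\sqrt{\frac m{n_t}}.
$$

*(b) There are instances, one for each large $n$, with $w\le M$ and $\bar\ell\equiv\frac12$, such that for any $n_t\to\infty$,*
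$$
\liminf_{n\to\infty}\ n^{1/\kappa}\,\mathbb E|\hat{\mathcal L}-\mathcal L_t|\ \ge\ \frac{M-1}{2e(\kappa-1)}.
$$

*(c) The same lower bound holds for the minimax risk of estimating $\mathcal L_*$ over $\{w\le M\}$.*

For $n_t\ge n$, the worst-case rate is therefore $\Theta(n^{-1/\kappa})$. We note two consequences.

- **The slow rate occurs without asymptotic bias.** In (b), $\mathcal L_*=\mathcal L_t=\frac12$. The error arises because, with constant probability, one labeled example receives a share of order $n^{-1/\kappa}$ of the total weight.
- **A better fit of the same weights cannot help.** By (c), a uniformly faster method must aim at a different population value.

The hard instances have true weights equal to zero on some cells. Bounding the true weights from below gives only weak protection.

**Proposition 2.** *Let $M>1$. Over all instances with $1/M\le w\le M$,*
$$
\sup\|w_*\|_\infty=M^{2\kappa-1},\qquad \sup\mathbb E_P[w_*^2]\ge\frac{(M-1)\,M^{2\kappa-2}}{4e(M+1)\kappa^2}.
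$$

**Comparison to standard importance weighting.** Weighting by the true $w$ has expected error at most $\sqrt{M/n}$ on all of these instances. In Theorem 2(b), even the unweighted source average has error $O(n^{-1/2})$. The loss in rate is caused by the log-linear fit.

## 5 Slice Design

The imbalance depends only on the design, so it can be examined before any data are collected. We evaluate it for common designs (Section 5.1) and give a safeguard for when it is large (Section 5.2).

### 5.1 Imbalance of Common Designs

Let $\kappa_k$ be the imbalance of $\mathcal A=\{0,1\}^k$ with singleton potentials.

**Theorem 3.**

*(a) The indicators of two crossed partitions with $I,J\ge2$ classes have $\kappa=\min(I,J)$.*

*(b) $\kappa_2=2$, and $\kappa_3,\dots,\kappa_8$ are at least $3,5,9,17,32,62$.*

*(c) $\log\kappa_k=\frac k2\log k+O(k)$.*

*(d) For $k\ge3$ slices with pairwise potentials along a matching $E$, we have $\kappa_{k-|E|}\le\kappa\le\kappa_{k+|E|}$.*

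Chen et al. propose a task-agnostic design that crosses three predicted classes with six entropy buckets. With singleton potentials, its worst-case rate is $n^{-1/3}$. For a binary classifier the same design has rate $n^{-1/2}$, with any fixed number of buckets.

Freely overlapping slices are much more fragile. With five slices and $w\le2$, solving equation (5) below shows that a cell of source probability $10^{-6}$ can receive over $2.7\%$ of the total weight. With eight slices and true weights in $[\frac12,2]$, a fitted weight can exceed $2^{122}$.

### 5.2 Guarding Against Imbalance

Survey statisticians restrain extreme weights by changing $\Phi$ (Deville and Särndal, 1992). A mild change of this kind suffices here. For $\tau\ge1$, define $\Phi_\tau$ by

$$
\Phi_\tau(1)=\Phi_\tau'(1)=0,\qquad \Phi_\tau''(u)=1/\min(u,\tau).
$$

The resulting weights grow exponentially in $\delta^\top\phi$ up to level $\tau$, and linearly after that.

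**Proposition 3.** *Replace $\Phi$ by $\Phi_\tau$ in (1), and suppose $w\le M\le\tau$. The population weights then have variance at most $2\tau\log M$, for every design. If $\log w\in V$ or $\bar\ell\in V$, then*
$$
\mathbb E|\hat{\mathcal L}-\mathcal L_t|\le6\kappa\sqrt{\frac{(1+2\tau\log M)\,m}{n}}+3\kappa\Big(\sqrt{\frac m{n_t}}+\frac{2Mm}n\Big).
$$

## 6 Conclusion

The imbalance of a slice design determines how many moments of the importance weights survive a log-linear fit, and with them the worst-case rate of the performance estimate. Our lower bounds use rare cells and do not describe typical datasets. We have not matched the constants in Theorem 2, and we show that the exponent for finite $p$ is optimal only under the condition in Theorem 1(c).

## References

- M. Albertus and P. Berthet. Auxiliary information: the raking-ratio empirical process. *Electron. J. Statist.*, 2019.
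- N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 1997.
- P. Bickel, Y. Ritov and J. Wellner. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann. Statist.*, 1991.
- M. Chen, K. Goel, N. Sohoni, F. Poms, K. Fatahalian and C. Ré. Mandoline: model evaluation under distribution shift. *ICML*, 2021.
- C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- W. E. Deming and F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*, 1940.
- J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.
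- F. Ekbatani, B. Natura and L. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.
- P. Gopalan, O. Reingold, V. Sharan and U. Wieder. Multicalibrated partitions for importance weights. arXiv:2103.05853, 2021.
- J. Hainmueller. Entropy balancing for causal effects. *Political Analysis*, 2012.
- J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
- J. Kang and J. Schafer. Demystifying double robustness. *Statist. Sci.*, 2007.
- L. Liu, R. Mehta, S. Pal and Z. Harchaoui. The benefits of balance: from information projections to variance reduction. arXiv:2408.15065, 2024.
- J. Rauh, T. Kahle and N. Ay. Support sets in exponential families and oriented matroid theory. *Int. J. Approx. Reasoning*, 2011.
- R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
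- S. Schennach. Point estimation with exponentially tilted empirical likelihood. *Ann. Statist.*, 2007.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- D. Straszak and N. Vishnoi. Maximum entropy distributions: bit complexity and stability. *COLT*, 2019.
- Y. Tsuboi, H. Kashima, S. Hido, S. Bickel and M. Sugiyama. Direct density ratio estimation for large-scale covariate shift adaptation. *J. Information Processing*, 2009.
- Q. Zhao and D. Percival. Entropy balancing is doubly robust. *J. Causal Inference*, 2017.

## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $\mathcal A,\ m$ | Set of slice patterns and its size |
| $V,\ V^\perp$ | Span of $1$ and the potentials, and the signed measures annihilating it |
| $P,\ Q$ and $P_n,\ Q_n$ | Source and target pattern laws, and their empirical versions |
| $w,\ w_*,\ \hat w$ | True, population-fitted and sample-fitted weights |
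| $\mathcal L_t,\ \mathcal L_*,\ \hat{\mathcal L}$ | Performance computed with $w$, $w_*$ and $\hat w$ |
| $\kappa,\ \kappa_k$ | Imbalance of the design, and of $k$ binary slices |

## B Theoretical Results

### B.1 Proof of Proposition 1

We prove a version that also covers $\Phi_\tau$ and the empirical problem. Call $\Psi$ *admissible* if it is continuous and strictly convex on $[0,\infty)$, is $C^1$ on $(0,\infty)$, and has $\Psi'(0+)=-\infty$.

**Lemma 1.** *Let $\Psi$ be admissible and let $R$ be a distribution on $\mathcal A$. Let $u$ minimize $\mathbb E_R\Psi(u)$ over $u\ge0$ with $uR$ in a given coset of $V^\perp$. Suppose $c\in V^\perp$ is supported in $\operatorname{supp}R$ and $u>0$ on $\operatorname{supp}c^+$. Then $u>0$ on $\operatorname{supp}c$, and $\sum_ac_a\Psi'(u_a)=0$.*

*Proof.* The point $u-\xi c/R$ is feasible for small $\xi>0$. Along this path the objective has derivative $-\sum_ac_a\Psi'(u_a-\xi c_a/R_a)$. If $u_a=0$ at a cell with $c_a<0$, this derivative tends to $-\infty$ as $\xi\downarrow0$, which contradicts minimality. So $u>0$ on $\operatorname{supp}c$. Both signs of $\xi$ are then feasible, and the derivative vanishes at $0$. ∎

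If $c$ conforms to $(w_*-w)P$, then $w_*>w\ge0$ on $\operatorname{supp}c^+$. Since $\Phi'=\log$, Proposition 1 follows.

### B.2 Proof of Theorem 1

Assume first that $p<\infty$. Put $r=p-1$ and $s=q-1$. The definition of $q$ becomes

$$
1+\frac1s=\kappa\Big(1+\frac1r\Big),\qquad\text{or equivalently}\qquad s(\kappa-1)+\frac{s\kappa}r=1. \tag{2}
$$

In particular, $s<1$ and $s<r$. For $\alpha>0$ define

$$
\lambda_\alpha(z)=\frac{z^\alpha-1}\alpha,\qquad e_\alpha(z)=z\lambda_\alpha(z)-z+1.
$$

Both are nondecreasing in $\alpha$, with $\lambda_\alpha\ge\log$ and $e_\alpha\ge\Phi\ge0$. The function $e_\alpha$ is convex with derivative $(1+\alpha)\lambda_\alpha$, so it decreases on $[0,1]$. Define also

$$
F(z)=\begin{cases}\lambda_s(z),&z\ge1,\\ 1-1/z,&z\le1,\end{cases}\qquad
G(z)=\begin{cases}\lambda_r(z),&z\ge1,\\ \log z,&z\le1.\end{cases}
$$

We will show that $\Delta(z,v)=e_s(z)-2e_r(v)$ has nonpositive mean when $z=w_*/N$ and $v=w/N$. The next lemma handles one cell, and the one after it handles one circuit.

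**Lemma 2.** *If $z>v\ge0$, then $\Delta(z,v)\le(z-v)F(z)$. If $0<z<v$, then $\Delta(z,v)\le(z-v)G(z)$. Also, $\Delta(v,v)\le0$.*

*Proof.* The last claim follows from $0\le e_s\le e_r$. For the others we prove three bounds.

(i) *For all $z>0$ and $v\ge0$, $\Delta\le(z-v)\lambda_s(z)$.* Young's inequality gives $vz^s\le(1-s)v^{1/(1-s)}+sz$. Hence

$$
e_s(z)-(z-v)\lambda_s(z)=v\lambda_s(z)-z+1\le\frac{(1-s)v^{1/(1-s)}-v}{s}+1=e_{s/(1-s)}(v).
$$

By (2) and $\kappa\ge2$, we have $1/s-1\ge1/r$. So $s/(1-s)\le r$, and the right side is at most $e_r(v)\le 2e_r(v)$.

(ii) *For all $z>0$ and $v\ge0$, $\Delta\le(z-v)\,p\,\lambda_r(z)$.* Indeed, $\Delta\le e_r(z)-e_r(v)\le(z-v)e_r'(z)$ by convexity.

(iii) *For $0\le v<z\le1$, $\Delta\le(z-v)(1-1/z)$.* First, $e_s(z)\le e_r(z)\le e_r(v)$. Second,

$$
e_r(v)\ge\Phi(v)\ge(1-\sqrt v)^2\ge1+v-z-\frac vz=(z-v)\Big(\frac1z-1\Big).
$$

Here we used $v\log v\ge2v-2\sqrt v$ and $z+v/z\ge2\sqrt v$. Adding the two estimates proves (iii).

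For $z>v$, apply (i) if $z\ge1$ and (iii) otherwise. For $z<v$, apply (ii) with $p\lambda_r(z)\ge\lambda_r(z)$ if $z\ge1$, and apply (i) with $\lambda_s\ge\log$ otherwise. ∎

**Lemma 3.** *Let $\mu,\nu$ be distributions on $\mathcal A$, and suppose every atom of $\mu$ has mass at least $\theta=1/\kappa$. If $z>0$ on their supports and $\mathbb E_\mu\log z=\mathbb E_\nu\log z$, then $\mathbb E_\mu F(z)\le\mathbb E_\nu G(z)$.*

*Proof.* Let $l$ be the common mean of $\log z$. The map $y\mapsto G(e^y)$ is convex, so $\mathbb E_\nu G(z)\ge G(e^l)$. It remains to show that $\mathbb E_\mu F(z)\le G(e^l)$.

Put $Y=\mathbb E_\mu(\log z)^+$ and $Y'=\mathbb E_\mu(\log z)^-$, so that $l=Y-Y'$. If $Y=0$, the claim follows from $1-1/z\le\log z$. Assume $Y>0$. Then $\mu(z<1)\le1-\theta$.

The function $h(y)=(e^{sy}-1)/s$ is convex with $h(0)=0$. It is therefore superadditive on $[0,\infty)$, and $\beta h(y)\le h(\beta y)$ for $\beta\ge1$. Taking $\beta=\mu_a/\theta$ gives

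$$
\sum_{a:\,z_a>1}\mu_aF(z_a)\le\theta\sum_{a:\,z_a>1}h\Big(\frac{\mu_a\log z_a}\theta\Big)\le\theta\,h(Y/\theta).
$$

For the cells with $z_a<1$, pad their total mass to $1-\theta$ with a point where $z=1$. Jensen's inequality then gives

$$
\sum_{a:\,z_a<1}\mu_a\Big(\frac1{z_a}-1\Big)\ge(1-\theta)\big(e^{Y'/(1-\theta)}-1\big).
$$

Together,

$$
\mathbb E_\mu F(z)\le H(Y,Y'):=\frac{e^{s\kappa Y}-1}{s\kappa}-(1-\theta)\big(e^{Y'/(1-\theta)}-1\big).
$$

Suppose $l\ge0$, and put $x=Y'/(1-\theta)$. Then

$$
s\kappa Y=\frac{s\kappa}r\cdot rl+s(\kappa-1)\cdot x,
$$

which by (2) is a convex combination of $rl$ and $x$. Convexity of the exponential gives

$$
\frac{e^{s\kappa Y}-1}{s\kappa}\le\frac{e^{rl}-1}r+(1-\theta)(e^x-1).
$$

That is, $H(Y,Y')\le G(e^l)$. The case $l=0$ of this calculation shows that $H(Y,Y)\le0$ for every $Y\geq 0$.

Suppose now $l<0$. Since $\partial H/\partial Y'\le-1$, we get $H(Y,Y')\le H(Y,Y)+l\le l=G(e^l)$. ∎

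**Part (a).** Put $z=w_*/N$ and $v=w/N$. Write $(z-v)P=\sum_jc^j$ as a sum of conforming circuits. Every cell of $\operatorname{supp}P$ with $z\ne v$ lies in one of them, so $z>0$ there by Proposition 1. Lemma 2 gives

$$
\mathbb E_P\Delta(z,v)\le\sum_j\Big[\sum_a(c^j_a)^+F(z_a)-\sum_a(c^j_a)^-G(z_a)\Big].
$$

Normalize the two sides of $c^j$ to distributions $\mu$ and $\nu$. They satisfy the hypotheses of Lemma 3, by Proposition 1 and the definition of $\kappa$. So each bracket is nonpositive, and

$$
\mathbb E_Pe_s(z)\le2\,\mathbb E_Pe_r(v). \tag{3}
$$

Let $\rho=1-1/N\ge0$. We have $\mathbb E_Pz=\mathbb E_Pv=1-\rho$ and $\mathbb E_Pv^p=1$, so (3) reads

$$
\frac{\mathbb E_Pz^q-1}s+\rho\Big(1+\frac1s\Big)\le2\rho\Big(1+\frac1r\Big).
$$

By (2), this is $\mathbb E_Pz^q\le1-q(1-2/\kappa)\rho$. Since $\mathcal A$ is finite, the case $p=\infty$ follows by letting $p\to\infty$. ∎

**The extremal instances.** Scale a circuit attaining $\kappa$ so that $c_o=1$ at some cell $o$ and $|c|_1=2\kappa$. Let $B=\operatorname{supp}c^+\setminus\{o\}$ and $C=\operatorname{supp}c^-$. Under $|c|$ these sets have masses $\kappa-1$ and $\kappa$.

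Take $P$ and $Q$ supported on the circuit, and proportional to $|c|$ within $B$ and within $C$. Write $P(o)=\varepsilon$, $P(B)=b$ and $P(C)=\pi$, all positive. The feasible measures in (1) have the form $Q+\xi c$. So $w_*$ takes the three values

$$
u_o=\frac{Q(o)+\xi}\varepsilon,\qquad u_B=\frac{Q(B)+(\kappa-1)\xi}b,\qquad u_C=\frac{Q(C)-\kappa\xi}\pi. \tag{4}
$$

The objective is strictly convex in $\xi$, with infinite slope at both ends of the feasible interval. Hence $\xi$ is the unique interior root of

$$
u_o\,u_B^{\kappa-1}=u_C^\kappa. \tag{5}
$$

**Part (b).** For $p=\infty$ we have $s=1/(\kappa-1)$, and the bound in (a) equals $N^s(1+s(N-1))$. This is increasing in $N$, which proves the upper bound.

For the lower bound, take $Q(C)=1$ and $\pi=1/M$, and let $\varepsilon\to0$. The right side of (5) is at most $M^\kappa$, so $\xi\to0$, and then

$$
\xi\sim\Lambda\,\varepsilon^{1/\kappa},\qquad \Lambda=M\Big(\frac{1-1/M}{\kappa-1}\Big)^{1-1/\kappa}\ge\frac{M-1}{\kappa-1}. \tag{6}
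$$

In the limit, the contributions of $o$, $B$ and $C$ to $\mathbb E_Pw_*^q$ are $\Lambda^q=sM^s(M-1)$, $0$ and $M^s$. Their sum equals the upper bound. Since $u_o\to\infty$, the contribution of $o$ to any higher moment diverges. ∎

**Part (c).** Add the extra cell to the support of $P$, and put the remaining mass of $P$ and $Q$ on it. This creates no new affine dependency, so (4) and (5) still hold. Let $p'=p/(p-1)$ and take

$$
Q(o)=Q(B)=0,\qquad Q(C)=\eta,\qquad \pi=K\eta^{p'},\qquad\varepsilon=\pi^\kappa .
$$

As $\eta\to0$, we have $\|w\|_p^p\to K^{1-p}+(1-b)^{1-p}$. Fix $K$ large and $b$ small so that this limit is below $M^p$.

With $\xi=\gamma\eta$, equation (5) becomes $\gamma^\kappa((\kappa-1)/b)^{\kappa-1}=(1-\kappa\gamma)^\kappa$. So $\gamma>0$ does not depend on $\eta$, and

$$
\mathbb E_Pw_*^{\tilde q}\ge\xi^{\tilde q}\varepsilon^{1-\tilde q}\asymp\eta^{\,\tilde q-\kappa p'(\tilde q-1)}.
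$$

The exponent is negative exactly when $\tilde q>q$. ∎

### B.3 Proof of Theorem 2

We reduce the estimation error to a moment of the population weights.

**Lemma 4.** *Define $w_*$, $\hat w$, $\mathcal L_*$ and $\hat{\mathcal L}$ using any admissible $\Psi$ in place of $\Phi$. If $w\le M$, then for every $K\ge2$,*
$$
\mathbb E|\hat{\mathcal L}-\mathcal L_*|\le(4\kappa+4)\,\|w_*\|_{K/(K-1)}\Big(\frac mn\Big)^{1/K}+(2\kappa+1)\Big(\sqrt{\frac m{n_t}}+\frac{2Mm}n\Big).
$$

*Proof.* Let $Q_n'$ be the target law that is actually matched under the convention of Section 2.2. Put

$$
D=(\hat w-w_*)P_n,\qquad S=(Q_n'-Q)+w_*(P-P_n).
$$

Then $U:=D-S=(\hat wP_n-Q_n')-(w_*P-Q)$ lies in $V^\perp$.

*Step 1: no circuit conforms to $D$.* Suppose $c$ does. It is supported in $\operatorname{supp}P_n\subseteq\operatorname{supp}P$. We have $\hat w>0$ on $\operatorname{supp}c^+$ and $w_*>0$ on $\operatorname{supp}c^-$. Applying Lemma 1 to $(\hat w,c)$ and to $(w_*,-c)$ gives

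$$
\sum_{a\in\operatorname{supp}c}c_a\big(\Psi'(\hat w_a)-\Psi'(w_{*,a})\big)=0.
$$

But every term is positive, because $\Psi'$ is strictly increasing.

*Step 2: $|D|_1\le(2\kappa+1)|S|_1$.* Let $Z=\{a:U_a\ne0,\ U_aD_a\le0\}$. On $Z$ we have $|U_a|\le|S_a|$. Write $U=\sum_jc^j$ with conforming circuits. By Step 1, each $c^j$ has a cell in $Z$. Hence

$$
|U|_1=\sum_j|c^j|_1\le2\kappa\sum_j\sum_{a\in Z}|c_a^j|=2\kappa\sum_{a\in Z}|U_a|\le2\kappa|S|_1 .
$$

The claim follows from $D=U+S$.

*Step 3: sampling error.* Consider a $[0,1]$-valued variable that vanishes off cell $a$. Its empirical mean has expected absolute error at most

$$
\min\big\{2P_a,\sqrt{P_a/n}\big\}\le2P_a^{1-1/K}n^{-1/K}.
$$

Multiply by $w_*(a)$, sum over $a$, and apply Hölder's inequality. This shows that both $\mathbb E|w_*(P-P_n)|_1$ and $\mathbb E\big|\frac1n\sum_iw_*(g^{(i)})\ell_i-\mathcal L_*\big|$ are at most $2\|w_*\|_{K/(K-1)}(m/n)^{1/K}$.

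On the target side, $\mathbb E|Q_n-Q|_1\le\sqrt{m/n_t}$, and

$$
\mathbb E|Q_n'-Q_n|_1\le2\sum_aQ_a(1-P_a)^n\le\frac{2Mm}n.
$$

Finally, $\big|\hat{\mathcal L}-\frac1n\sum_iw_*(g^{(i)})\ell_i\big|\le|D|_1$. Combining these bounds with Step 2 proves the lemma. ∎

**Part (a).** The claim is trivial for $n<m$. Otherwise, apply Lemma 4 with $K=\kappa$. Theorem 1 gives $\|w_*\|_{\kappa/(\kappa-1)}\le M$. It remains to use $m/n\le(m/n)^{1/\kappa}$ and $8\kappa+6\le11\kappa$. ∎

**Part (b).** Take the instance from the proof of Theorem 1(b) with $\varepsilon=1/n$. Let the scores be fair $\{0,1\}$ coin flips, independent of the patterns.

With probability tending to $1/e$, exactly one source example falls in $o$. Condition on this event. The empirical frequencies on $B\cup C$ still converge in probability to their limiting population values. In particular, all cells of the circuit appear in the source sample with probability tending to one.

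The empirical problem is then feasible, and its solution is $\hat wP_n=Q_n+\xi c$, where

$$
n\xi\prod_{a\in B}\Big(\frac{\xi c_a}{P_n(a)}\Big)^{c_a}=\prod_{a\in C}\Big(\frac{Q_n(a)-\xi|c_a|}{P_n(a)}\Big)^{|c_a|}.
$$

The right side is bounded in probability, so $\xi\to0$. It follows that the right side tends to $M^\kappa$ and that $n^{1/\kappa}\xi\to\Lambda$ in probability.

The example in $o$ has coefficient $\xi$ in $\hat{\mathcal L}$. Given the patterns and all other scores, $\hat{\mathcal L}$ takes two equally likely values at distance $\xi$. Its conditional expected error is therefore at least $\xi/2$. So the limit inferior is at least $\Lambda/(2e)$, and (6) completes the proof. ∎

**Part (c).** Keep the same $P$ and $Q$, and compare the scores $\ell\equiv0$ and $\ell=\mathbf 1\{g=o\}$. By (6), their values of $\mathcal L_*$ differ by $(1+o(1))\Lambda n^{-1/\kappa}$. The two datasets coincide when $o$ is not sampled, which has probability $(1-1/n)^n$. So the risks of any estimator on the two instances sum to at least $(1+o(1))\Lambda n^{-1/\kappa}/e$. ∎

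**Sample splitting.** Suppose the weights are fitted on $n$ source examples and applied to $n$ fresh ones, with $n_t=n$. Modify the instance of part (b) by moving target mass $1/n$ from $C$ to each cell of $B$. For large $n$ we still have $w\le M$. With probability bounded away from zero, all of the following hold:

- The cell $o$ is absent from the fitting sample and occurs once in the fresh sample.
- Each cell of $B$ contains exactly one target example.
- The source frequencies on $B\cup C$ and the target frequencies on $C$ are of constant order.

The cells of $B\cup C$ are affinely independent, so $\hat w=Q_n/P_n$ on them. Since $\log\hat w\in V$, the circuit relation forces $\hat w(o)\asymp n^{\kappa-1}$. As $\kappa\ge2$, one coin flip has a coefficient bounded away from zero, with or without self-normalization. The worst-case error of the split estimator therefore does not tend to zero for any unsaturated design.

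### B.4 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Suppose $w_*(a)>M$. Then $a$ lies on the positive side of a circuit conforming to $(w_*-w)P$, with share $\mu_a\ge1/\kappa$. On that side $w_*>w\ge1/M$, and on the other side $w_*<w\le M$. Proposition 1 gives

$$
\mu_a\log w_*(a)-(1-\mu_a)\log M\le\log M,
$$

so $w_*(a)\le M^{2\kappa-1}$.

For the lower bounds, use (4) with $\pi=1/(M+1)$, with $w=M$ on $C$, and with $w=1/M$ on $B\cup\{o\}$. As $\varepsilon\to0$, equation (5) forces $\xi\to0$. Hence $u_B\to1/M$, $u_C\to M$ and $u_o\to M^{2\kappa-1}$.

For the second moment, fix $x=(1-1/M)/\kappa$ and $\xi=x/(\kappa(M+1))$, and let $\varepsilon$ range over $(0,\varepsilon_0]$ with $\varepsilon_0=M/(\kappa(M+1))$. Throughout this range, $1/M\le u_B\le(1+x)/M$ and $u_C=M-x$. At $\varepsilon_0$ we have $u_o=u_B<1<u_C$, whereas $u_o\to\infty$ as $\varepsilon\to0$. So some $\varepsilon$ in the range solves (5). For this $\varepsilon$,

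$$
u_o\ge M^{2\kappa-1}\frac{(1-1/\kappa)^\kappa}{(1+1/\kappa)^{\kappa-1}}\ge\frac{M^{2\kappa-1}}{4e}.
$$

The claim follows from $\mathbb E_Pw_*^2\ge\varepsilon u_o^2\ge\xi u_o$. ∎

*Proof of Proposition 3.* The function $\Phi_\tau$ is admissible. It is at least $\Phi$ and equals $\Phi$ on $[0,\tau]$. Since $\Phi_\tau''\ge1/\tau$, it also satisfies $\Phi_\tau(u)\ge(u-1)^2/(2\tau)$. Let $w_\tau$ be the population minimizer. As $w$ is feasible,

$$
\frac{\operatorname{Var}_P(w_\tau)}{2\tau}\le\mathbb E_P\Phi_\tau(w_\tau)\le\mathbb E_P\Phi_\tau(w)=\mathbb E_Q\log w\le\log M.
$$

If $\log w\in V$, then $w$ minimizes $\mathbb E_P\Phi$ over the feasible set. It therefore also minimizes $\mathbb E_P\Phi_\tau$, so $w_\tau=w$. If $\bar\ell\in V$, the constraints give $\mathbb E_P[w_\tau\bar\ell\,]=\mathcal L_t$. In both cases the population value is $\mathcal L_t$, and Lemma 4 with $K=2$ gives the bound. ∎

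### B.5 Proof of Theorem 3

**Part (a).** Identify cells with edges of $K_{I,J}$. An element of $V^\perp$ sums to zero at every vertex, so its support has no vertex of degree one. A nonempty support therefore contains a cycle. Conversely, alternating signs on a cycle give an element of $V^\perp$. The circuits are thus the multiples of alternating cycles, and the longest cycle has $2\min(I,J)$ edges.

**Part (b).** For $k=2$, the only circuit up to scale is $(1,1,-1,-1)$. To add a slice, take a circuit $c$ on $\{0,1\}^k$ with $|c|_1=2h$, and a cell $a$ with $0<|c_a|=x<h$. Change the sign of $c$ if necessary so that $c_a=x$. Define $c'$ on $\{0,1\}^{k+1}$ as follows:

- Put $h$ at $(a,1)$ and $x-h$ at $(a,0)$.
- For $a'\ne a$, put $c_{a'}$ at $(a',1)$ if $c_{a'}<0$, and at $(a',0)$ if $c_{a'}>0$.

Summing out the last coordinate returns $c$, and the new slice has total $h-h=0$. So $c'$ is an affine dependency. Any dependency supported within $\operatorname{supp}c'$ projects to a multiple $\gamma c$. The new slice then forces its coefficient at $(a,1)$ to be $\gamma h$, so it equals $\gamma c'$. Thus $c'$ is a circuit, and $|c'|_1/2=2h-x$.

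Start from $h=2$ and take $x=1,1,1,1,2,2$ in turn. This gives $h=3,5,9,17,32,62$, and a coefficient of absolute value $1$ remains at every stage.

**Part (c).** A circuit has at most $k+2$ cells. By Cramer's rule, it is proportional to a vector of minors of order at most $k+1$ of a $0/1$ matrix. Hadamard's inequality gives $\kappa_k\le\frac{k+2}2(k+1)^{(k+1)/2}$.

For the lower bound we use a theorem of Alon and Vũ (1997): there are invertible $k\times k$ matrices $T$ with entries in $\{0,1\}$ such that some entry of $T^{-1}$ has absolute value at least $k^{k/2}2^{-O(k)}$.

Let $y=T^{-1}\mathbf e_j$ be the column containing this entry. The origin and the columns of $T$ are affinely independent cells. For large $k$, the cell $\mathbf e_j$ is not among them, since $y$ is not a unit vector. The relation $\mathbf e_j=Ty$ therefore defines a circuit with coefficient $1$ at $\mathbf e_j$ and $-y_i$ at column $i$. Hence $\kappa_k\ge\max_i|y_i|$.

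**Part (d).** Restricting a design to a subset of its cells cannot increase $\kappa$. The potentials embed $\mathcal A$ in $\{0,1\}^{k+|E|}$, which gives the upper bound. Setting one endpoint of each edge to $0$ leaves the singleton design on $k-|E|$ slices, which gives the lower bound. ∎

## C Extended Related Work

### C.1 Raking and Entropy Balancing

Problem (1) underlies raking (Deming and Stephan, 1940), information projection (Csiszár, 1975) and entropy balancing (Hainmueller, 2012). Its root-$n$ asymptotics at a fixed distribution are well understood, including under misspecification (Bickel et al., 1991; Schennach, 2007; Zhao and Percival, 2017). Theorem 2 shows that this rate is not uniform over bounded density ratios once $\kappa>2$.

Albertus and Berthet (2019) and Liu et al. (2024) give non-asymptotic bounds for finitely many raking iterations. Their main results rake to the margins of the sampled distribution, so that $w_*=1$, and Liu et al. also bound the effect of perturbed margins. We treat the converged fit under an arbitrary bounded shift and obtain matching upper and lower rates.

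### C.2 Misspecified Weights

Extreme raking weights are a familiar practical problem (Deville and Särndal, 1992), as are extreme weights from misspecified propensity models (Kang and Schafer, 2007). The closest theoretical work we know is that of Gopalan et al. (2021). They construct examples in which the average maximum-entropy weight on a set violates natural upper or lower bounds by an arbitrary factor. Theorem 1 adds an inequality valid for all distributions, and identifies for each design the exact moment at which control is lost.

### C.3 Circuits and Ill-Conditioned Binary Matrices

Circuit equations are a standard description of discrete exponential families (Rauh et al., 2011), and Proposition 1 is a form of that description. Step 2 of Lemma 4 adapts the conformal-decomposition proof of proximity bounds in linear programming (Ekbatani et al., 2021). Its quadratic counterpart is the uniform boundedness of weighted least-squares projections (Stewart, 1989).

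The growth rate in Theorem 3(c) comes directly from Alon and Vũ (1997), who build on Håstad (1994). The recursion in Theorem 3(b) is in the spirit of classical constructions of threshold functions with large weights. The new ingredient here is inequality (3), which turns circuit imbalance into an exact integrability exponent and a statistical rate.
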